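# Error bounds and the randomized block proximal method: a sharp exp(−√k) rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds are a standard route to linear convergence of block-coordinate methods, but the classical argument needs a Lipschitz continuous full gradient. Pérez-Aros and Torregrosa-Belén left open whether it extends to their randomized block proximal gradient method, where each partial gradient is only locally Lipschitz in its own block. We show that it does not. We construct a problem in three variables, with a convex separable regularizer, that satisfies the Luo–Tseng error bound on the whole space and whose stationary points are all global minimizers. From suitable starting points, every coordinate method with sufficient decrease has objective gap at least $\exp(-C\sqrt k)$ after $k$ steps. This order is exact. Almost surely, an error bound at an accumulation point gives convergence at rate $\exp(-c\sqrt k)$, provided, for nonconvex regularizers, that the bound uses a stepsize no larger than those accepted. The rate is then linear if the full gradient is locally Lipschitz, if there is no regularizer, or if three conditions hold together: the regularizer is convex with the bound valid on a whole neighborhood, the bound refers to a single point, and that point is a local minimizer. Two further examples, adapted to the parameters of the method, complete the proof that none of the three conditions can be omitted.

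## 1 Introduction

Block-coordinate methods are usually analyzed through the Lipschitz constants of the partial gradients in their own blocks. For a convex function these constants also control the full gradient [9]. For a nonconvex function they do not, and this article examines what is lost as a result.

We consider the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{$\mathcal P$}$$
where $f$ is smooth, $g$ is block-separable, and neither needs to be convex. Pérez-Aros and Torregrosa-Belén [11] proposed a randomized block proximal gradient method with backtracking and an optional boosted linesearch. Assuming only block-wise local Lipschitz continuity of $\nabla f$, they proved that its accumulation points are almost surely stationary.

Their paper closes with a question. Patrascu and Necoara [10] had obtained a linear rate from a local error bound, under global Lipschitz continuity of the whole gradient. Can that analysis be extended to the setting of [11]?

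The answer has two parts. Backtracking and the locality of the constants cause no loss. The absence of a Lipschitz full gradient does, and it changes the worst-case rate from $\exp(-ck)$ to $\exp(-c\sqrt k)$.

### 1.1 Related works on error bounds

The error bound used here goes back to Luo and Tseng [8], and Tseng and Yun [12] applied it to composite block methods. When $\nabla f$ is locally Lipschitz and $g$ is convex, it is closely tied to subregularity of the subdifferential [3]. In the same setting, together with separation of stationary values, it implies the Kurdyka–Łojasiewicz (KL) property with exponent $1/2$ [7].

For randomized block methods, Zhao and Zhu [17] derive linear rates from level-set error bounds. Yang, Jiang, Liu and Yue [16] obtain almost sure rates from general local inequalities between the objective gap and a residual. W. Yang [15] proves finite length under the KL property, using a local Lipschitz constant of the full gradient. Our probabilistic step combines the model decrease with a conditional Borel–Cantelli lemma, as in [15].

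Our question comes one step earlier: does a bound on the *distance* to the solutions still control the *objective gap*? To our knowledge, neither a counterexample nor the exact rate was known under block-wise Lipschitz continuity.

### 1.2 Main contributions

- **Linear convergence fails.** Theorem 5.1 gives a fixed problem in $\mathbb R^3$ with convex $g$ and a global error bound. From suitable starting points, the gap is at least $\exp(-C\sqrt k)$ for every coordinate method with sufficient decrease, whatever the order of the coordinates.

- **The lower bound is attained.** Theorem 4.3 proves the almost sure rate $\exp(-c\sqrt k)$ at any accumulation point satisfying the error bound. For nonconvex $g$, the stepsize in the bound must not exceed those accepted near that point.

- **When the rate is linear.** Under the same hypotheses, the rate is linear if $\nabla f$ is locally Lipschitz or if $g=0$. It is also linear when conditions (C1)–(C3) of Section 3 hold together.

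- **Each condition is needed.** Theorems 5.4, 5.1 and 5.5 attain the slow rate after omitting (C1), (C2) and (C3), respectively. These examples use specific starting points, and those in Theorems 5.4 and 5.5 depend on a lower bound for the stepsizes.

### 1.3 Outline of the paper

Section 2 collects notation and two lemmas on block-wise smoothness. Section 3 recalls the algorithm and states the error bound. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 lists open questions.

## 2 Notation and preliminaries

We write $x=(x_1,\dots,x_N)$ for the block decomposition of $x\in\mathbb R^n$ and $\nabla_if$ for the partial gradients. The open ball is $\mathbb B_\varepsilon(x)$. The proximity operator is
$$\operatorname{prox}_{\tau g}(x):=\operatorname*{argmin}_y\Big\{g(y)+\tfrac1{2\tau}\|y-x\|^2\Big\},$$
and $\tau^{g_i}$ is the prox-boundedness threshold of $g_i$. A point is *stationary* if $0\in\nabla f(x)+\partial g(x)$, where $\partial$ is the regular subdifferential. Positive constants $c,C$ may change from line to line.

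The standing hypotheses are those of [11].

**Assumption 1.**

(i) $f$ is $C^1$, and every point of $\operatorname{dom}g$ has a neighborhood on which each $\nabla_if$ is Lipschitz in $x_i$, uniformly in the other blocks.

(ii) $g(x)=\sum_ig_i(x_i)$, with each $g_i$ proper, lower semicontinuous and prox-bounded.

(iii) $\inf\varphi>-\infty$.

We call $f$ *block-wise $L$-smooth* if (i) holds on all of $\mathbb R^n$ with constant $L$.

### 2.1 Preliminary notions on block-wise smoothness

Assumption 1(i) bounds the Laplacian of $f$. The first lemma is a form of the classical estimates for Poisson's equation (compare [4, Theorem 3.9]). It says that $f$ is nearly quadratic at each scale, with a Hessian that drifts logarithmically between scales.

**Lemma 2.1.** *Suppose Assumption 1 holds and $x^*\in\operatorname{dom}g$. There exist $\varepsilon\in{]0,1/2]}$, $C>0$ and symmetric matrices $(H_\rho)_{\rho>0}$ with the following properties. For $x,y\in\mathbb B_\varepsilon(x^*)$, put $s:=y-x$ and $R:=\max\{\|x-x^*\|,\|y-x^*\|\}$. Then, for all $\rho,\rho'>0$:*

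(i) $\|H_\rho-H_{\rho'}\|\le C|\log(\rho/\rho')|$;

(ii) $\|\nabla f(y)-\nabla f(x)-H_\rho s\|\le C\big(\rho+\|s\|\log(3+R/\rho)\big)$;

(iii) $|f(y)-f(x)-\langle\nabla f(x),s\rangle-\frac12\langle H_\rho s,s\rangle|\le C\big(\rho^2+\|s\|^2\log(3+R/\rho)\big)$;

(iv) $|f(y)-f(x)-\frac12\langle\nabla f(x)+\nabla f(y),s\rangle|\le C\|s\|^2$.

*Proof.* Multiply $f$ by a smooth cutoff equal to $1$ near $x^*$. This gives a compactly supported $C^1$ function $F$ whose distributional Laplacian is bounded.

Let $F_\rho:=e^{\rho^2\Delta}F$ be its heat regularization. Since $\partial_\rho F_\rho=2\rho\,e^{\rho^2\Delta}\Delta F$, differentiating the heat kernel gives $\|\nabla^m\partial_\rho F_\rho\|_\infty\le C\rho^{1-m}$ for $m\le3$. Integrating in $\rho$, from $0$ for $m\le1$ and up to $\infty$ for $m=3$, we get
$$\|F-F_\rho\|_\infty\le C\rho^2,\qquad\|\nabla F-\nabla F_\rho\|_\infty\le C\rho,$$
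$$\|\nabla^2F_\rho-\nabla^2F_{\rho'}\|_\infty\le C|\log(\rho/\rho')|,\qquad\|\nabla^3F_\rho\|_\infty\le C/\rho.$$

Set $H_\rho:=\nabla^2F_\rho(x^*)$, so that (i) holds. Passing through the scale $\rho+R$ shows that $\|\nabla^2F_\rho(z)-H_\rho\|\le C\log(3+R/\rho)$ whenever $\|z-x^*\|\le R$. Integration along $[x,y]$ gives (ii), and a second integration gives (iii).

For (iv), take $\rho=\|s\|$. The trapezoidal rule for $F_\rho$ has error at most $C\|s\|^3/\rho$, and replacing $F_\rho$ by $F$ costs $C\rho^2$. ∎

Taking $\rho=\|s\|$ in (iii), and $\rho'=1$ in (i), we obtain
$$|f(y)-f(x)-\langle\nabla f(x),s\rangle|\le C\|s\|^2\log(3+1/\|s\|).\tag{2.1}$$

All our examples use a bounded variant of the classical function $uv\log(u^2+v^2)$. For $u,v\in\mathbb R^m$, define
$$\Lambda(t):=\log(1+1/t),\qquad K(u,v):=\langle u,v\rangle\,\Lambda(\|u\|^2+\|v\|^2),\qquad K(0,0):=0.$$

**Lemma 2.2.** *The function $K$ is $C^1$ and block-wise $5$-smooth. Moreover, $|K|\le1/2$, $\nabla K$ is bounded, and $\nabla K(0,0)=0$.*

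*Proof.* We have $t\Lambda(t)\le1$, $|t\Lambda'(t)|=1/(1+t)$ and $|t^2\Lambda''(t)|\le1$. Away from the origin,
$$\nabla_uK=\Lambda v+2\Lambda'\langle u,v\rangle u,$$
$$\nabla_u^2K=2\Lambda'\big(uv^T+vu^T+\langle u,v\rangle I\big)+4\Lambda''\langle u,v\rangle uu^T.$$
All assertions follow from $2\|u\|\|v\|\le\|u\|^2+\|v\|^2$ and symmetry. ∎

## 3 The algorithm and the error bound

**Algorithm 1** ([11]). Fix $x^0\in\operatorname{dom}\varphi$, $0<\underline\tau<\bar\tau$, $a,\alpha>0$ and $\beta\in{]0,1[}$. At iteration $k$:

1. Draw a block $i=i_k$ with probability $p_i>0$, independently of the past.
2. Choose $\bar\tau_k\in[\underline\tau,\min\{\bar\tau,\tau^{g_i}\}[$.
3. For $\tau_k=\bar\tau_k,\beta\bar\tau_k,\beta^2\bar\tau_k,\dots$, compute $d^k$, supported on block $i$, with
$$x_i^k+d_i^k\in\operatorname{prox}_{\tau_kg_i}\big(x_i^k-\tau_k\nabla_if(x^k)\big).$$
Stop when $\hat x^k:=x^k+d^k$ satisfies $\varphi(\hat x^k)\le\varphi(x^k)-a\|d^k\|^2$.
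4. Choose $\lambda_k\ge0$ with $\varphi(\hat x^k+\lambda_kd^k)\le\varphi(\hat x^k)-\alpha\lambda_k^2\|d^k\|^2$. Set $x^{k+1}:=\hat x^k+\lambda_kd^k$.

As in [11], the choices at iteration $k$ are measurable with respect to $\mathcal F_k:=\sigma(i_0,\dots,i_k)$. We use three facts from [11, Sections 3–4], valid under Assumption 1.

- **(F1)** The method is well defined and, with $\eta:=\min\{a,\alpha\}/2$,
$$\varphi(x^{k+1})\le\varphi(x^k)-\eta\|x^{k+1}-x^k\|^2.\tag{3.1}$$
- **(F2)** Along any bounded subsequence of iterates, the accepted stepsizes are bounded away from zero. If $f$ is block-wise $L$-smooth, then $\tau_k\ge\min\{\underline\tau,\beta/(L+2a)\}$ for all $k$.
- **(F3)** Almost surely, every accumulation point is stationary.

Fix a reference stepsize $0<\theta<\min_i\tau^{g_i}$. Define the block residuals and, for $x\in\operatorname{dom}g$, the model decreases by
$$r_i(x):=\operatorname{dist}\big(x_i,\operatorname{prox}_{\theta g_i}(x_i-\theta\nabla_if(x))\big),$$
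$$D_i(x):=g_i(x_i)-\min_y\Big\{g_i(y)+\langle\nabla_if(x),y-x_i\rangle+\tfrac1{2\theta}\|y-x_i\|^2\Big\}.$$
Put $r^2:=\sum_ir_i^2$, $E_i:=D_i+r_i^2$ and $E:=\sum_iE_i$.

**Assumption 2** (error bound at $x^*$). There exist $\kappa,\varepsilon>0$ and a closed set $X\ni x^*$ of stationary points, on which $\varphi=\varphi(x^*)$, such that
$$\operatorname{dist}(x,X)\le\kappa\,r(x)\tag{3.2}$$
for all $x\in\mathbb B_\varepsilon(x^*)$ with $\varphi(x)\le\varphi(x^0)$.

For convex $g$, this is the local form of the Luo–Tseng bound with separation of stationary values. It then does not depend on $\theta$, because $r$ is nondecreasing in $\theta$ and $r/\theta$ is nonincreasing [2, Theorem 10.9].

We shall also consider three additional conditions.

- **(C1)** $g$ is convex and (3.2) holds for all $x\in\mathbb B_\varepsilon(x^*)$.
- **(C2)** $X=\{x^*\}$.
- **(C3)** $x^*$ is a local minimizer of $\varphi$.

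## 4 Convergence analysis

The main task is to bound the objective gap in terms of $E$. The definition of $D_i$ gives, for $x\in\operatorname{dom}g$ and every $y$,
$$\varphi(x)-\varphi(y)\le E(x)+\tfrac1{2\theta}\|y-x\|^2-\big[f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big].\tag{4.1}$$

**Proposition 4.1.** *Suppose Assumptions 1 and 2 hold. For all $x$ near $x^*$ with $\varphi(x)\le\varphi(x^0)$,*
$$\varphi(x)-\varphi(x^*)\le C\,E(x)\log(3+1/E(x)),\tag{4.2}$$
*where the right-hand side is $0$ if $E(x)=0$. The logarithm can be removed if $\nabla f$ is Lipschitz near $x^*$ or if $g=0$.*

*Proof.* Let $y$ be a point of $X$ nearest to $x$. Then $\|y-x\|\le\kappa\sqrt{E(x)}$, and (4.2) follows from (4.1) and (2.1). If $\nabla f$ is Lipschitz near $x^*$, use the descent lemma in place of (2.1).

If $g=0$, then $\nabla f(y)=0$ and $r(x)=\theta\|\nabla f(x)\|$. Lemma 2.1(iv) gives
$$f(x)-f(y)\le\tfrac12\|\nabla f(x)\|\|x-y\|+C\|x-y\|^2\le Cr(x)^2.\qquad∎$$

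Removing the logarithm under (C1)–(C3) takes more work, because the matrices $H_\rho$ may be unbounded. We show that $x-x^*$ is short along the directions in which they are large.

**Proposition 4.2.** *Suppose Assumptions 1 and 2 and conditions (C1)–(C3) hold. Then $\varphi(x)-\varphi(x^*)\le CE(x)$ for all $x$ near $x^*$ with $\varphi(x)\le\varphi(x^0)$.*

*Proof.* Normalize $x^*=0$ and $\varphi(0)=0$. Choose a closed ball $\mathcal B$ about $0$, inside the neighborhoods in (C1) and Lemma 2.1, on which $\varphi\ge0$. By (3.2), we may assume that $0$ is the only zero of $\varphi$ in $\mathcal B$. Hence $y\in\mathcal B$ and $\varphi(y)\to0$ imply $y\to0$.

By Proposition 4.1, only points with $E(x)>0$ matter. Put
$$\delta:=\sqrt{E(x)},\qquad\Gamma:=\varphi(x)/\delta^2,\qquad M:=\log\Gamma.$$
By way of contradiction, suppose $\Gamma\to\infty$ along a sequence of admissible points $x$. Then $\delta\to0$ and $\|x\|\le\kappa\delta$. Also $\Gamma\delta^2=\varphi(x)\to0$, by (4.2). Below, $\Gamma$ is large and the constants do not depend on $x$.

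Let $H:=H_\delta$, $|H|:=(H^2)^{1/2}$ and $Q(s):=\langle|H|s,s\rangle$. For $y\in\mathcal B$ with $\|y\|\le\Gamma^2\delta$ and $s:=y-x$, inequality (4.1) and Lemma 2.1(iii) give
$$\varphi(x)-\varphi(y)\le\tfrac12Q(s)+C(\delta^2+M\|s\|^2).\tag{4.3}$$

*Claim.* Let $\mu\ge M^4$, and suppose $|H|$ has no eigenvalue in ${]\mu/M^4,\mu[}$. Let $S$ be the span of the eigenvectors with eigenvalue at least $\mu$, and let $W:=S^\perp$. Denoting orthogonal projections by subscripts,
$$\mu\|x_S\|^2\le CM^3\big(\delta^2+Q(x_W)\big).\tag{4.4}$$

To prove the claim, set $\rho:=\delta/\sqrt\mu$ and $H':=H_\rho$. Let $A$ equal $|H|^{-1}$ on $S$ and $0$ on $W$, and define $\Pi(s):=\|A^{1/2}H's\|^2$. By Lemma 2.1(i), $\|A^{1/2}(H'-H)\|\le C\mu^{-1/2}\log\mu\le C$. Therefore
$$Q(s_S)\le2\Pi(s)+C\|s\|^2.\tag{4.5}$$

Let $y$ minimize $\varphi+2\Pi(\cdot-x)$ over $\mathcal B$, and put $s:=y-x$ and $h:=4AH's$. We have $\varphi(y)+2\Pi(s)\le\Gamma\delta^2$. Hence $y$ is close to $0$ and
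$$\|h\|^2\le16\,\Pi(s)/\mu\le8\Gamma\rho^2\to0.$$
The optimality condition at $y$ and the convexity of $g$ yield
$$y=\operatorname{prox}_{\theta g}\big(y-\theta(\nabla f(y)+H'h)\big).$$
Since the proximity operator is nonexpansive,
$$r(y+h)\le2\|h\|+\theta\|\nabla f(y+h)-\nabla f(y)-H'h\|.$$

Now apply (3.2) at $y+h$, which (C1) permits, together with Lemma 2.1(ii). With $t:=(\|y\|+\|h\|)/\rho$, we obtain
$$t\rho\le C\big(\rho+\|h\|\log(3+t)\big).$$
This first gives $t\le C\sqrt\Gamma\log(3+t)$, so $t\le C\Gamma$. Substituting back gives
$$\mu\|y\|^2\le CM^2\big(\delta^2+\Pi(s)\big).\tag{4.6}$$

Since $\|y\|\le C\Gamma\delta$, inequality (4.3) applies. Combining it with (4.5),
$$2\Pi(s)\le\varphi(x)-\varphi(y)\le\Pi(s)+Q(x_W)+\frac{\mu}{M^4}\|y\|^2+CM(\delta^2+\|y\|^2).$$
As $M\le\mu/M^3$, (4.6) bounds the terms in $\|y\|^2$ by $CM^{-1}(\delta^2+\Pi(s))$. Absorbing them gives $\Pi(s)\le CM(\delta^2+Q(x_W))$. Finally, $\mu\|x_S\|^2\le2\mu\|y\|^2+2Q(s_S)$, so (4.4) follows from (4.5) and (4.6).

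We now apply the claim along the spectrum. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $|H|$, put $\mu_0:=0$, and let $\xi_j$ be the coordinates of $x$ in a corresponding orthonormal eigenbasis. Given $j$, let $l\le j$ be the largest positive index with $\mu_l\ge M^4\max\{1,\mu_{l-1}\}$.

If there is no such index, then $\mu_j\le M^{4n}$ and we use $\|x\|\le\kappa\delta$. Otherwise $\mu_j\le M^{4n}\mu_l$ and we use (4.4) with $\mu=\mu_l$. In both cases,
$$\mu_j\xi_j^2\le CM^{4n+3}\Big(\delta^2+\sum_{i<j}\mu_i\xi_i^2\Big).$$
By induction, $Q(x)\le CM^{n(4n+3)}\delta^2$. Taking $y=0$ in (4.3) gives $\Gamma\le C(\log\Gamma)^{n(4n+3)}$, a contradiction. ∎

These estimates yield the convergence rates.

**Theorem 4.3.** *Suppose Assumption 1 holds and fix $\theta$. Almost surely, the following is true for Algorithm 1. Let $x^*$ be an accumulation point at which Assumption 2 holds, and suppose that $\tau_k\ge\theta$ whenever $x^k$ is close enough to $x^*$. Then $x^k\to x^*$, and there are random constants $C,c>0$ such that*
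$$\varphi(x^k)-\varphi(x^*)+\|x^k-x^*\|\le C\exp(-c\sqrt k).$$
*One can replace $\sqrt k$ by $k$ in each of the following cases:*

(i) *$\nabla f$ is Lipschitz near $x^*$;*

(ii) *$g=0$;*

(iii) *conditions (C1)–(C3) hold.*

*If $g$ is convex, the hypothesis on $\tau_k$ is unnecessary.*

*Proof.* Call iteration $k$ *good* if $i_k$ is the first index maximizing $E_i(x^k)$. Given $\mathcal F_{k-1}$, this has probability at least $p_{\min}:=\min_ip_i$.

We use Lévy's extension of the Borel–Cantelli lemma [14, §12.15]. For events $A_k\in\mathcal F_k$, the ratio of the partial sums of $\mathbf 1_{A_k}$ and $\mathbb P(A_k\mid\mathcal F_{k-1})$ tends to $1$ almost surely where the latter diverge. Consequently, almost surely, every ball with rational center and radius that is visited infinitely often has a lower density of at least $p_{\min}$ of good iterations among its visits. Fix such a run.

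Choose a small rational ball $U\ni x^*$. Put $\Delta_k:=\varphi(x^k)-\varphi(x^*)$, which is nonnegative by monotonicity and lower semicontinuity. If $\Delta_k=0$ for some $k$, the sequence is eventually constant by (3.1). We therefore assume $\Delta_k>0$.

Let $x^k\in U$ and $i=i_k$. Comparing the proximal subproblems for $\tau_k$ and $\theta\le\tau_k$ shows that $\|d^k\|\ge r_i(x^k)$, and that the model decrease for $\tau_k$ is at least $D_i(x^k)$. The acceptance test gives $\Delta_k-\Delta_{k+1}\ge a\|d^k\|^2$. If $\|d^k\|$ is below a fixed radius, the block-wise descent lemma with a local constant $L$ also gives
$$\Delta_k-\Delta_{k+1}\ge D_i(x^k)-\tfrac L2\|d^k\|^2.$$
Together, these show that $\Delta_k-\Delta_{k+1}\ge c\min\{1,E_i(x^k)\}$.

At a good iteration, $E_i(x^k)\ge E(x^k)/N$. We deduce that
$$\Delta_k-\Delta_{k+1}\ge\frac{c\,\Delta_k}{\log(3+1/\Delta_k)}.\tag{4.7}$$
This is immediate if $E(x^k)\ge\min\{1,\Delta_k\}$. Otherwise (4.2) gives $\Delta_k\le C\sqrt{E(x^k)}$. Thus $\log(3+1/E(x^k))\le C\log(3+1/\Delta_k)$, and (4.2) implies (4.7).

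By (4.7), $\log^2(3\Delta_0/\Delta_k)$ grows by a fixed amount at each good visit to $U$, and it never decreases. If $k_1<k_2<\cdots$ are all the visits, then $\Delta_{k_\nu}\le C\exp(-c\sqrt\nu)$. Hence, by (3.1),
$$\sum_\nu\|x^{k_\nu+1}-x^{k_\nu}\|<\infty.$$
Since $x^*\in U$ is an accumulation point, the iterates eventually stay in $U$ and converge to $x^*$. The bound on $\Delta_k$ follows, and summing the remaining steps bounds $\|x^k-x^*\|$.

In cases (i)–(iii), Propositions 4.1 and 4.2 remove the logarithm from (4.7), and the same argument gives a linear rate. For convex $g$, apply the result to $\theta=1,1/2,1/3,\dots$ and use (F2). ∎

## 5 Lower bounds

### 5.1 A convex regularizer with nonisolated minimizers

Our first example has three scalar blocks $x=(u,v,w)$. Its iterates are confined to the face $u=0$. The solutions are close to that face, which accounts for the error bound, but a coordinate method cannot cross the barrier in between.

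For $t>0$, define
$$\ell(t):=1000+\Lambda(t^2),\qquad b(t):=t\,\ell(t),\qquad b(0):=0.$$
Then $\ell$ is decreasing, $|t\ell'(t)|\le2$ and $b'\ge\ell-2$. On $\mathbb R_+$, let
$$G(t):=\int_0^tb,\qquad G^*(w):=\int_0^wb^{-1}.$$
These are conjugate convex functions. Since $0\le\ell(s)-\ell(t)\le2\log(t/s)$ for $s\le t$,
$$\tfrac12t^2\ell(t)\le G(t)\le\tfrac12t^2(\ell(t)+1),\qquad G^*(b(t))=t\,b(t)-G(t).\tag{5.1}$$

With $\rho:=\sqrt{u^2+v^2}$, set
$$f(x):=8uv\,\ell(\rho)-w(u+v),\qquad g(x):=G(u)+\tfrac54G(v)+G^*(w)\ \text{ on }\mathbb R^3_+,$$
and $g:=+\infty$ elsewhere. Since $uv\,\ell(\rho)=1000uv+K(u,v)$, the function $f$ is block-wise $40$-smooth.

**Theorem 5.1.** *For this problem, the following statements hold.*

(i) *The stationary points and the global minimizers both form the curve $X=\{(t,0,b(t)):t\ge0\}$, and $\min\varphi=0$. With $\theta=1$, we have $\operatorname{dist}(x,X)\le203\,r(x)$ for all $x\in\mathbb R^3$.*

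(ii) *Let $\eta>0$, and let $x^0=(0,t,b(t))$ with $t>0$ small enough. Every sequence that changes at most one coordinate per step and satisfies (3.1) obeys*
$$\varphi(x^k)\ge\exp(-C\sqrt k),\qquad k\ge1,$$
*where $C$ depends only on $\eta$ and $t$.*

(iii) *From these starting points, Algorithm 1 almost surely converges to $0$, and $-\log\varphi(x^k)$ is of exact order $\sqrt k$.*

*Proof.* (i) The function $b$ is subadditive, because $b(t)/t$ decreases. Thus, for $u,v>0$,
$$G(u+v)-G(u)-G(v)\le uv\,\ell(\max\{u,v\})\le2uv\,\ell(\rho).$$
The Fenchel–Young inequality gives $G^*(w)-w(u+v)\ge-G(u+v)$. Therefore
$$\varphi(x)\ge\tfrac14G(v)\ge0\quad\text{on }\mathbb R^3_+,\tag{5.2}$$
while $\varphi=0$ on $X$.

Let $x\in\mathbb R^3$, and write $(u',v',w'):=\operatorname{prox}_g(x-\nabla f(x))$, $r:=r(x)$ and $\omega:=b^{-1}(w')$. Then $u,v\ge-r$. The optimality condition for $w'$, whether or not $w'=0$, gives $|\omega-u-v|\le2r$. Comparing $x$ with $(\omega,0,w')\in X$, we get
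$$\operatorname{dist}(x,X)\le2|v|+3r.$$

It remains to prove $|v|\le100r$, which is clear if $v'=0$. Suppose that $v'>0$ and $\rho>100r$. Then $v',\omega\in[0,2\rho]$, and on that interval $|b(t)-t\ell(\rho)|\le3\rho$. The optimality condition for $v'$ reads
$$\tfrac54b(v')+8u\,\ell(\rho)+8uv^2\ell'(\rho)/\rho-w+v'-v=0.$$
Since $w'=b(\omega)$, it implies $\ell(\rho)\,|\tfrac54v'+8u-\omega|\le23\rho$. On the other hand,
$$\tfrac54v'+8u-\omega\ge\tfrac14v+7u-\tfrac{13}4r\ge\tfrac14\rho-11r\ge0.14\rho.$$
This contradicts $\ell\ge1000$. The error bound follows, and it shows that every stationary point lies in $X$.

(ii) From now on, $\omega:=b^{-1}(w)$. Consider
$$Z:=\big\{(0,v,w):\ v\ge0,\ w>0,\ \tfrac54G(v)+\tfrac12G^*(w)\le vw\big\}.$$
The last inequality says that $\varphi\le G^*(w)/2$. By (5.1), $Z$ contains $(0,t,b(t))$ for every $t>0$.

On $Z$, the inequalities $vw\ge G^*(w)/2$ and $vw\ge\frac58v\,b(v)$ give $\omega/5\le v\le2\omega$. By (5.2), $\max\{v,\omega\}^2\le\varphi$ on $Z$. Choose $t$ so small that, at all points of $Z$ with $\varphi\le\varphi(x^0)$,
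$$\ell(\max\{v,\omega\})\ge2+2/\eta\qquad\text{and}\qquad w\le\sqrt\omega<1.$$
We check that each type of step preserves $Z$.

*Steps in $u$.* For $u>0$,
$$\varphi(u,v,w)-\varphi(0,v,w)=G(u)+u\,(8v\,\ell(\rho)-w).$$
If $u\le3\omega$, then $\rho\le4\omega$, and $8v\ell(\rho)\ge1.6\,\omega(\ell(\omega)-3)>w$. If $u>3\omega$, then $G(u)\ge u\,b(3\omega)/2>uw$. The difference is positive in both cases, so $u$ never leaves $0$.

*Steps in $v$.* These do not increase $\varphi$ and leave $w$ fixed, so they preserve $Z$.

*Steps in $w$.* The function $\varphi$ is convex in $w$, with derivative $\omega-v$. For a displacement $d\neq0$, (3.1) gives $\eta d^2\le(v-\omega)d$. Thus $d$ has the sign of $b(v)-w$. Since $b'\ge2/\eta$ between $v$ and $\omega$,
$$|d|\le|v-\omega|/\eta\le|b(v)-w|/2.$$
The new value $w^+$ therefore lies between $w$ and $b(v)$. Both endpoints give points of $Z$, and the defining inequality is convex in $w$. Hence $Z$ is preserved.

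The last estimate also shows that
$$w^+\ge w-\frac\omega\eta=w\Big(1-\frac1{\eta\,\ell(\omega)}\Big).$$
So $\log(1/w)$ increases by at most $2/(\eta\ell(\omega))\le1$. Since $\ell(\omega)\ge\log(1/w)$, the quantity $\log^2(1/w)$ increases by at most $4/\eta+1$ per step. Finally, $\varphi\ge\omega^2\ge w^4$, which proves (ii).

(iii) The iterates are bounded, and the closure of $Z$ meets $X$ only at $0$. Apply (F3), Theorem 4.3 and (ii). ∎

**Remark 5.2.** The bound in (ii) holds for every run, so it also excludes a linear rate in expectation. It covers random, cyclic and greedy orders, boosted linesearches, and the method of [10].

The example also breaks the implication of [7]. At points $(0,v,w)$ with $w=\frac54b(v)>0$, we have $\operatorname{dist}(0,\partial\varphi)\le v$ and $\varphi\ge v^2\ell(v)/8$. Hence $\varphi$ does not have KL exponent $1/2$ at the origin.

### 5.2 A slow sequence of best responses

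Theorem 5.1 satisfies (C1) and (C3), but relies on a curve of solutions. With $X=\{0\}$, the iterates must instead follow a long path of almost stationary points. The idea is that of Whitney's function, which is nonconstant along an arc of critical points [13].

We build the path from Assouad's embedding theorem [1]. In the case needed here, it provides a dimension $m_0$, a constant $C_0$ and a map $\zeta:[0,1]\to\mathbb R^{m_0}$ with $\zeta(0)=0$ and
$$|s-t|\le\|\zeta(s)-\zeta(t)\|^2\le C_0|s-t|.$$

**Lemma 5.3.** *There exist absolute constants $m$ and $C_1$ with the following property. For every $A>0$, there are $B>0$, $J\in\mathbb N$, points $z_j\in\mathbb R^m$ and positive numbers $\gamma_j\to0$, for $j\ge J$, such that the following hold with*
$$s_j:=\exp(-B\sqrt j),\qquad\Phi(j,l):=\gamma_j+\gamma_l-2K(z_j,z_l).$$
*First, $\|z_j\|^2\le C_1s_j$ and $s_{j+1}\ge0.9s_j$. Second, if $j$ and $l$ have opposite parity and $j\ne l+1$, then*
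$$\Phi(j,l)\ge\Phi(l+1,l)+A(s_j+s_l).\tag{5.3}$$
*In particular, $\Phi(l+1,l)\ge As_l$.*

*Proof.* Fix an integer $T\ge2C_0+2$ and an orthonormal basis $(e_i)$ of $\mathbb R^T$, indexed modulo $T$. We choose $B$ below, and then take $J$ large depending on $B$. Constants implicit in $O(\cdot)$ are independent of $B$.

Let $\delta_j:=s_j-s_{j+2}$. As $j\to\infty$, we have $s_{j+1}/s_j\to1$, $\delta_{j+1}/\delta_j\to1$ and $\delta_j/s_j\to0$. Define
$$z_j:=\big(\zeta(s_j),\sqrt{C_0\delta_j}\,e_{j/2}\big)\ \ (j\text{ even}),\qquad z_j:=\tfrac12(z_{j-1}+z_{j+1})\ \ (j\text{ odd}).$$
Then $\|z_{j+1}-z_j\|^2=O(\delta_j)$ and $s_j/2\le\|z_j\|^2\le3C_0s_j$.

For even $j$ and odd $l$, set
$$\Gamma(j,l)=\Gamma(l,j):=\|z_j-z_l\|^2-\|z_{l+1}-z_l\|^2=\langle z_j-z_{l-1},z_j-z_{l+1}\rangle.$$
This vanishes when $|j-l|=1$. We claim that
$$\Gamma(j,l)\ge\tfrac16|s_j-s_l|\quad\text{if }|j-l|\ge3.\tag{5.4}$$
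Put $\delta:=\delta_{l-1}$, and let $d$ be the distance from $s_j$ to $[s_{l+1},s_{l-1}]$. By polarization, the $\zeta$-coordinates contribute at least $d-C_0\delta/2$ to the inner product. For the other coordinates there are two cases.

- If $|j-l|\le2T-3$, the three basis vectors involved are distinct. The contribution is $C_0\delta_j\ge C_0\delta/2$.
- If $|j-l|\ge2T-1$, the contribution is at least $-\frac14C_0\max\{\delta_{l-1},\delta_{l+1}\}\ge-C_0\delta/2$. In this case $d\ge(T-2)\delta\ge2C_0\delta$.

Thus $\Gamma(j,l)\ge d/2$ in both cases. Since $|s_j-s_l|\le d+\delta\le3d$, (5.4) follows.

Now let $M_j:=B\sqrt j$ and $\sigma_j:=M_js_j$, and define
$$\gamma_j:=\|z_j\|^2\Lambda(\|z_j\|^2)+\tfrac1{12}\sigma_j-\mathbf 1_{\{j\text{ odd}\}}M_j\|z_{j+1}-z_j\|^2.$$
The last term is $o(\sigma_j)$, so $0<\gamma_j\to0$.

For $j,l$ of opposite parity, put $q:=\min\{j,l\}$ and $R:=\|z_j\|^2+\|z_l\|^2$. We have three estimates:

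- $\Lambda(R)=M_q+O(1)$;
- $0\le t(\Lambda(t)-\Lambda(R))\le R$ for $0<t\le R$;
- $(M_i-M_q)s_i\le s_q$ for $i\ge q$.

Together they give
$$\Phi(j,l)=M_q\Gamma(j,l)+\tfrac1{12}(\sigma_j+\sigma_l)+O(s_q).$$
Therefore
$$\Phi(j,l)-\Phi(l+1,l)=M_q\Gamma(j,l)+\tfrac1{12}(\sigma_j-\sigma_{l+1})+O(s_q).$$

The sequence $(\sigma_j)_{j\ge J}$ decreases. If $j<l$, we use $\Gamma\ge0$. If $j\ge l+3$, then (5.4) gives $M_l\Gamma(j,l)\ge(\sigma_l-\sigma_j)/6$. In both cases, the difference is at least $(\sigma_q-\sigma_{q+1})/12-O(s_q)$. Since $(\sigma_q-\sigma_{q+1})/s_q\to B^2/2$, a large $B$ yields (5.3).

Finally, (5.3) gives $\Phi(l+1,l)\ge\Phi(l+2,l+1)+As_l$. These values tend to $0$, which proves the last assertion. ∎

We attach to each point a coordinate whose sign alternates within each parity class:
$$c_j:=(-1)^{\lfloor j/2\rfloor}\sqrt{s_j},\qquad y_j:=(z_j,c_j)\in\mathbb R^{m+1}.$$

The next two theorems take a stepsize bound $\theta$ as given. Their smoothness constant $L$ does not depend on $\theta$. By (F2), they apply to any parameters of Algorithm 1 once $\theta\le\min\{\underline\tau,\beta/(L+2a)\}$.

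### 5.3 A nonconvex regularizer with a unique minimizer

**Theorem 5.4.** *For every $\theta>0$, there is a two-block problem satisfying Assumption 1, with $f$ block-wise $10$-smooth and $g$ nonconvex, such that:*

(i) *$0$ is the unique global minimizer, and $\|x\|\le\kappa\,r(x)$ on $\operatorname{dom}g$;*

(ii) *from a suitable $x^0$, every run of Algorithm 1 with $\tau_k\ge\theta$ satisfies $\varphi(x^k)-\varphi(0)\ge\exp(-C\sqrt k)$ for $k\ge1$, and $x^k\to0$ almost surely.*

*Proof.* Write the blocks as $(z,c)$ and $(z',c')$, and let $f:=-2K(z,z')$. Set $g_1(y_j):=\gamma_j$ for even $j$, and $g_2(y_j):=\gamma_j$ for odd $j$. Let both functions equal $0$ at the origin and $+\infty$ elsewhere. They are lower semicontinuous and nonnegative.

Give the origin the index $\infty$, with $s_\infty=\gamma_\infty=0$ and $\infty+1=\infty$. Inequality (5.3) extends to this index by passing to the limit. The values of $\varphi$ are the numbers $\Phi(j,l)$, which are positive except at the origin.

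Suppose one block is at $y_j$ and the other at $y_l$. Let a proximal step with $\tau\ge\theta$ move the former to $y_{j'}$. At a point $y$, the proximal model differs from $\varphi$ by at most $(5+\frac1{2\theta})\|y-y_j\|^2$. Comparing $y_{j'}$ with $y_{l+1}$, we get
$$\Phi(j',l)-\Phi(l+1,l)\le C_\theta(s_j+s_{j'}+s_l),$$
where $C_\theta$ depends only on $\theta$. Choose $A=101C_\theta$. Then (5.3) implies
$$j'=l+1\qquad\text{or}\qquad s_{j'}+s_l\le s_j/100.\tag{5.5}$$

To prove the error bound, let the blocks be at $y_j$ and $y_l$ with $j<l\le\infty$. Then $\|x\|\le C\sqrt{s_j}$. By (5.5), a step moves the block at $y_l$ to $y_{j+1}$.

If $l=\infty$ or $j'\ne l+1$, the last coordinate of the block at $y_j$ changes by at least $0.9\sqrt{s_j}$. Otherwise, observe that $j\equiv l+1$ and $l\equiv j+1$ cannot both hold modulo $4$. One of the two last coordinates therefore changes sign, and moves by at least $\sqrt{s_{j+1}}$. In all cases $r(x)\ge0.9\sqrt{s_j}$, which proves (i).

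Start with the blocks at $y_J$ and $y_{J+1}$. When they are at $y_j$ and $y_{j+1}$, (5.5) shows that a step either moves $y_j$ to $y_{j+2}$ or leaves $y_{j+1}$ fixed. The resulting point minimizes $\varphi$ over the updated block, so Step 4 cannot move it. Hence $\varphi(x^k)\ge As_{J+k}$. Almost surely both blocks are drawn infinitely often, and then $x^k\to0$. ∎

This example satisfies (C2) and (C3). Its domain has isolated points, which are trivially stationary in the subdifferential sense. The set $X=\{0\}$ is the zero set of the residual on $\operatorname{dom}g$.

### 5.4 A convex regularizer with an isolated stationary point

We now interpolate the same path by convex functions. Additional variables will keep the residual large away from the path.

**Theorem 5.5.** *There is an absolute constant $L$ with the following property. For every $\theta\in{]0,1]}$, there is a two-block problem satisfying Assumption 1, with $f$ block-wise $L$-smooth and $g$ finite and convex, such that:*

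(i) *there are exactly two stationary points, $0$ and $\tilde x$, and $\operatorname{dist}(x,\{0,\tilde x\})\le\kappa\,r(x)$ on the whole space;*

(ii) *from a suitable $x^0$, every run of Algorithm 1 with $\tau_k\ge\theta$ satisfies $\varphi(x^k)-\varphi(0)\ge\exp(-C\sqrt k)$ for $k\ge1$, and $x^k\to0$ almost surely.*

*Proof.* *Step 1: convex interpolation.* Let $A'>0$ be a constant, chosen in Step 4 depending only on $\theta$. For $j>J$, put $v_j:=(2\nabla_uK(z_j,z_{j-1}),0)$, where $\nabla_u$ is the gradient in the first argument. Define
$$h_1(y):=\sup_{j>J,\ j\text{ even}}\big\{\gamma_j+\langle v_j,y-y_j\rangle+A'\sqrt{s_j}\,\|y-y_j\|\big\},$$
and define $h_2$ in the same way using odd $j$. These functions are finite and convex. Letting $j\to\infty$ shows that they are nonnegative.

For $j'\ne j$ of the same parity, (5.3) with $l=j-1$ and Lemma 2.2 give
$$\gamma_{j'}\ge\gamma_j+\langle v_j,y_{j'}-y_j\rangle-5\|z_{j'}-z_j\|^2+A(s_{j'}+s_j).$$
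Take $A$ to be a large absolute multiple of $1+A'$. Then, for $h_i$ of the appropriate parity,
$$h_i(y_j)=\gamma_j,\qquad\partial h_i(y_j)\supset\mathbb B_{A'\sqrt{s_j}}(v_j).\tag{5.6}$$
By continuity, $h_i(0)=0$.

*Step 2: the problem.* The blocks are $x_1=(y,w,\xi)$ and $x_2=(y',w')$, where $y=(z,c)$, $y'=(z',c')$ and $w,w',\xi$ are scalars. Put
$$\nu:=9/\theta,\qquad P(x):=(w-c')^2+(w'-c)^2.$$
Let $\varepsilon_0\in{]0,1]}$ be an absolute constant, also fixed in Step 4. Choose smooth functions $\chi$ and $\vartheta$ such that:

- $\chi$ is nonincreasing, equals $1$ up to $\varepsilon_0^2$, and vanishes from $4\varepsilon_0^2$ on;
- $\vartheta$ is nondecreasing, vanishes up to $-2$, and equals $1$ from $-1$ on.

Define
$$V(x):=\xi\,\|x\|\,\chi\big(P(x)/\|x\|^2\big),\qquad V(0):=0.$$
This function is positively $2$-homogeneous and smooth away from $0$, so $\nabla V$ is Lipschitz. Choose $\varepsilon_1>0$ so that $\varepsilon_1\nabla V$ is $\varepsilon_0$-Lipschitz. Since $\chi'\le0$, differentiation gives
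$$\partial_\xi V(x)\ge\|x\|\,\chi\big(P(x)/\|x\|^2\big)\ge0.\tag{5.7}$$

Finally, set
$$g(x):=h_1(y)+h_2(y')+6\|y\|^2+6\|y'\|^2+\tfrac\nu2(c^2+w^2+c'^2+w'^2),$$
$$f(x):=-\nu(wc'+w'c)+\vartheta(\xi)\big(1-2K(z,z')\big)-1+\min\{\xi+2,0\}^2+\varepsilon_1V(x).$$
The first term of $f$ is linear in each block. By Lemma 2.2, $f$ is therefore block-wise $L$-smooth for an absolute $L$. The terms of $\varphi$ containing $\nu$ add up to $\nu P/2$. Also $\varphi(0)=0$, and $0$ is stationary because $\nabla f(0)=0$ and $g\ge g(0)$.

*Step 3: the error bound.* Since $g$ is convex, we may compute the residual with stepsize $1$. If $\sqrt{P(x)}\ge\varepsilon_0\|x\|$, its components in $(w,w')$ have norm at least
$$\frac{\nu\sqrt{P(x)}-\varepsilon_0\|x\|}{1+\nu}\ge0.8\,\varepsilon_0\|x\|.$$
If $\sqrt{P(x)}<\varepsilon_0\|x\|$ and $\xi\ge-2$, then $\partial_\xi f\ge\varepsilon_1\|x\|$, by (5.7) and $1-2K\ge0$. Thus $\|x\|\le Cr(x)$ whenever $\xi\ge-2$.

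On the half-space $\xi\le-2$, the function $f$ and its gradient agree with those of
$$\tilde f(x):=-\nu(wc'+w'c)-1+(\xi+2)^2+\varepsilon_1V(x).$$
The gradient of $\tilde f$ is Lipschitz. Moreover, $\tilde f+g$ is strongly convex: its quadratic terms have Hessian at least $2I$, and $\varepsilon_1\nabla V$ is $1$-Lipschitz.

Let $\tilde x$ be the minimizer of $\tilde f+g$. There $2(\xi+2)=-\varepsilon_1\partial_\xi V\le0$, so $\tilde x$ lies in the half-space and is stationary for $\varphi$. For $x$ in the half-space, let $x^+$ be its proximal gradient point. Then
$$\nabla\tilde f(x^+)-\nabla\tilde f(x)-(x^+-x)\in\partial(\tilde f+g)(x^+).$$
Strong convexity gives $\|x-\tilde x\|\le Cr(x)$, which proves (i).

The function $\varphi$ is bounded below on $\xi\le-2$ by strong convexity. On $\xi\ge-2$, the negative part of $V$ grows at most linearly in the other variables, and the quadratic terms dominate it. Hence Assumption 1 holds.

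*Step 4: the iterates.* Say that $x$ is in *state $j$* if:

- $\xi=0$;
- the $y$-variables of the two blocks are $y_j$ and $y_{j+1}$, according to parity;
- for $i\in\{j,j+1\}$, the block at $y_i$ has its $w$-variable within $\frac12\sqrt{s_{i-1}}$ of $c_{i-1}$.

Start in state $J+1$. In state $j$, we have $\|x\|\le C_2\sqrt{s_j}$ for an absolute $C_2\ge1$. Since $c_{j-1}$ and $c_{j+1}$ have opposite signs, the $w$-variable of the block at $y_j$ is at distance between $\sqrt{s_{j+1}}$ and $3\sqrt{s_{j+1}}$ from $c_{j+1}$.

Fix $\varepsilon_0:=1/(4C_2)$. Then $\sqrt{P(x)}\ge3\varepsilon_0\|x\|$, so $V$ vanishes near $x$. Hence $\partial_\xi f(x)=0$, and $\xi$ does not move.

Suppose the block at $y_i$ is updated while the other is at $y_l$, where $\{i,l\}=\{j,j+1\}$. Its proximal subproblem separates. The distance from its $w$-variable to $c_l$ is divided by $1+\tau_k\nu\ge10$. For its $y$-variable, the vector
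$$-\nabla_yf(x)-\tau_k^{-1}(y_{l+1}-y_i)-12y_{l+1}-\nu(0,c_{l+1})$$
is within $C_\theta\sqrt{s_j}$ of $v_{l+1}$, by Lemma 2.2. Here $C_\theta$ depends only on $\theta$. If $A'$ is large, (5.6) shows that the new $y$-variable is exactly $y_{l+1}$. Thus $\hat x^k$ is in state $j$ if $i=j+1$, and in state $j+1$ if $i=j$.

It remains to examine the boosted linesearch. On the hyperplane $\xi=0$,
$$\varphi=h_1(y)+h_2(y')+6\|y\|^2+6\|y'\|^2-2K(z,z')+\tfrac\nu2P,$$
which is convex in each block.

If $i=j+1$, only the $w$-variable moves. The linesearch cannot increase its distance to $c_l$, so the state is preserved.

If $i=j$, the $y$-variable has moved by at least $\sqrt{s_j}$, because its last coordinate changed sign. Enlarging $C_\theta$ if necessary, (5.6) gives
$$\varphi'(\hat x^k;d^k)\ge(0.9A'-C_\theta)\sqrt{s_j}\,\|y_{j+2}-y_j\|-C_\theta s_j,$$
where the last term accounts for the $w$-variable. This is positive for large $A'$, and convexity then forces $\lambda_k=0$.

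Consequently, $x^k$ is in a state $j\le J+1+k$, and $\varphi(x^k)\ge\Phi(j+1,j)\ge As_j$. Almost surely $j\to\infty$, which proves (ii). ∎

This example satisfies (C1) and (C2). The origin is not a local minimizer, since $\varphi=\varepsilon_1\xi|\xi|$ on the $\xi$-axis near $0$. By Theorem 4.3, the order $\sqrt k$ of the exponent is almost surely exact in Theorems 5.4 and 5.5 as well.

## 6 Conclusions and future work

We determined what the Luo–Tseng error bound guarantees for the randomized block proximal method of [11]. Under the hypotheses of Theorem 4.3, the worst-case rate is $\exp(-c\sqrt k)$, and it is attained with a convex regularizer in three variables. The rate is linear when the full gradient is locally Lipschitz, when $g=0$, or when (C1)–(C3) hold. None of the last three conditions can be omitted.

Two questions remain open. Condition (C1) combines convexity of $g$ with validity of the error bound on a whole ball, and Theorem 5.4 gives up both. We do not know whether convexity suffices at an isolated local minimizer when the bound is assumed only on $\operatorname{dom}g$. It would also be useful to characterize the regularizers for which the error bound gives a linear rate for every admissible $f$.
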